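# Unbiased Signature Kernels from the Fewest Possible Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequentialization of Király and Oberhauser turns a kernel on any domain into a kernel for sequences. On paths of bounded variation sampled at $n$ times, it approximates the signature kernel with an error that is in general no smaller than order $1/n$. We show that for random sampling times the systematic part of this error can be removed. After a nonnegative reweighting of the terms in their formula, the kernel truncated at degree $m$ equals the signature kernel in expectation as soon as $n\ge 2\lfloor m/2\rfloor+1$. Without truncation, the bias is $O(C^n/(n!)^2)$. Positive definiteness, the order of convergence in mean, and quadratic cost at fixed $m$ are retained. With $n\ge3\lfloor m/2\rfloor$, a second construction is unbiased and has bounded variance on Lipschitz paths. We prove that neither sample size can be lowered.

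**Keywords:** Sequential data, signature kernels, discretization, unbiased estimation, expected signature

## 1. Introduction

Signature kernels are defined for paths but are evaluated on samples. Two features of sequential data make the difference matter:

(A) Sequences are often short and irregularly sampled, so the mesh cannot be treated as small.

(B) Many learning methods average over sequences. Averaging reduces fluctuations, but it leaves a discretization bias unchanged.

The main result of Király and Oberhauser (2019) constructs, from a kernel $\mathrm k$ on $\mathcal X$, a positive definite kernel $\mathrm k^+$ for sequences. It converges to the signature kernel $\mathrm k^\oplus$ at first order in the largest variation between consecutive samples (their Theorems 3 and 4 and Corollary 4.7). We strengthen this limit theorem to an identity at finite sample size. Suppose that each path is observed at $0$, at $1$, and at $n$ independent uniform times, and that these times are recorded. Fix a truncation degree $m\ge2$ and put $r=\lfloor m/2\rfloor$.

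(a) A reweighted version of $\mathrm k^+_m$ has expectation exactly $\mathrm k^\oplus_m$ once $n\ge 2r+1$. The assumptions on the static kernel and the paths are those of the original theorem (Theorems 2 and 3).

(b) Once $n\geq 3r$, there is an unbiased kernel with bounded variance on Lipschitz paths. The truncated expected signature can then be estimated from $N$ paths at rate $N^{-1/2}$ with $n$ fixed (Theorem 4).

Both thresholds are sharp among all measurable procedures (Theorem 5):

| Goal | Possible if and only if |
|---|---|
| no bias, bounded first moment | $n\ge 2\lfloor m/2\rfloor+1$ |
| no bias, bounded variance on Lipschitz paths | $n\ge3\lfloor m/2\rfloor$ |
| rate $N^{-1/2}$ for the expected signature of Lipschitz paths | $n\ge3\lfloor m/2\rfloor$ |

Compared with the original theorem, we need random sampling times and their time stamps. Exactness is impossible without either (Remark 4.1).

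### 1.1. The second degree

Write $h_{a,b}=h(b)-h(a)$. The simplest case of our formula is
$$
\begin{aligned}
\mathrm S_2(h)={}&\int h_{0,u}\otimes h_{u,1}\,du+\iint_{u<b}\frac{h_{0,u}\otimes h_{u,b}}{b^2}\,du\,db\\
&+\iint_{a<u}\frac{h_{a,u}\otimes h_{u,1}}{(1-a)^2}\,da\,du+2\iiint_{a<u<b}\frac{h_{a,u}\otimes h_{u,b}}{(b-a)^3}\,da\,du\,db .
\end{aligned}
$$
No derivative of $h$ appears, so the right side is the mean of a function of three interior samples. To find such formulas, we discretize along a Poisson process and integrate the effect of one extra point as the intensity grows from $0$ to $\infty$.

### 1.2. Prior art and literature review

Related work comes from three areas.

**(i) Discretized signatures and their kernels.** The closest result is that of Király and Oberhauser (2019). The PDE methods of Salvi et al. (2021) and Cass et al. (2025), applied to sampled data, compute the kernel of interpolated paths, so the interpolation error remains. Abi Jaber et al. (2026) and Huber (2026) obtain sharp weak errors for interpolated Brownian and Gaussian paths. Huber also shows, for his class of processes, that no function of data on a fixed grid removes the bias. This bias affects estimates of the expected signature, which underlies the two-sample tests of Chevyrev and Oberhauser (2022).

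**(ii) Unbiased estimation and random designs.** Random Riemann sums are unbiased for ordinary integrals (Kruse and Wu, 2017), and independent uniform points achieve optimal Monte Carlo rates (Krieg et al., 2022). McLeish (2011) and Rhee and Glynn (2015) debias convergent schemes by using an unbounded random number of samples. Asking for the least sample size that permits unbiased estimation goes back to Halmos (1946). Close pairs of design points and trapezoidal priors appear in the work of Shen et al. (2020) on variance estimation, and our lower bounds use both ideas.

**(iii) Integration along paths.** Inserting one point into a partition is the basic step of the sewing lemma; see Feyel et al. (2008). We average this step with standard Poisson identities (Last and Penrose, 2017). The Fourier estimate in Lemma A.2 adapts the curvature computation of Melnikov and Verdera (1995).

We know of no earlier unbiased formula for the truncated signature of a general path from a bounded number of its values, or of the thresholds above.

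### 1.3. Outline

Section 2 expresses the signature through sampled values. Section 3 builds the kernels. Section 4 states the lower bounds and Section 5 treats computation. The proofs of Theorems 4 and 5 are in the appendices.

### 1.4. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal H$ | a real Hilbert space, for example the RKHS of $\mathrm k$ |
| $\mathrm k_x$ | the lifted path $t\mapsto\mathrm k(x(t),\cdot)$ |
| $\mathrm S_d(h)$, $\mathrm S_{\le m}(h)$ | $\int_{t_1<\dots<t_d}dh(t_1)\otimes\dots\otimes dh(t_d)$; the degrees $0,\dots,m$ |
| $\Vert a\Vert$, $\Vert a\Vert_\Sigma$ | $(\sum_d\Vert a_d\Vert^2)^{1/2}$ and $\sum_d\Vert a_d\Vert$ for a tensor series; the latter is submultiplicative |
| $\mathrm k^\oplus$, $\mathrm k^\oplus_m$ | $\langle \mathrm S(\mathrm k_x),\mathrm S(\mathrm k_y)\rangle$ and its truncation |
| $\pi$ | a partition $0=t_0<\dots<t_{n+1}=1$, of *size* $n$ |
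| $h^\pi$, $\nabla_ih$ | $(h(t_i))_i$ and $h_{t_i,t_{i+1}}$ |
| $\mathrm S^+(h^\pi)$ | the discretized signature $\prod_i(1+\nabla_ih)$ |
| $\Delta_q$ | $\{0<p_1<\dots<p_q<1\}$ |
| $n_d$ | $2\lfloor d/2\rfloor+1$ |

All paths are continuous and defined on $[0,1]$. The *length* of a path is its total variation. The intervals between consecutive partition points are *gaps*. A *random partition* of size $n$ has $n$ independent uniform points, sorted, as its interior points. Products of series are ordered tensor products.

## 2. The signature as an average of sampled values

We use two classical facts (Lyons et al., 2007). The signature of a concatenation is the product of the signatures (Chen's identity), and $\|\mathrm S_d(h)\|\le L^d/d!$ for a path of length $L$.

### 2.1. Poisson partitions

The first lemma is the argument behind Theorem 3 of Király and Oberhauser (2019), adapted to random factors.

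**Lemma 2.1** *Let $h$ have length $L$, and lengths $V_1,\dots,V_M$ on the gaps of a fixed partition. Let $\Psi^1,\dots,\Psi^M$ be independent random series. Assume that $\Psi^j_0=1$, that $\Psi^j_1$ is the increment over gap $j$, and that $\mathbb E\|\Psi^j_e\|\le V_j^e/e!$ for all $e$. Then $P=\prod_j\Psi^j$ satisfies, for $d\ge2$,*
$$
\mathbb E\|P_d\|\le\frac{L^d}{d!},\qquad \mathbb E\|P_d-\mathrm S_d(h)\|\le\frac{L^{d-1}}{(d-2)!}\max_jV_j .
$$

**Proof** Expand $P_d$ over $e_1+\dots+e_M=d$. Each term has expected norm at most $\prod_jV_j^{e_j}/e_j!$, which gives the first bound. Expand $\mathrm S_d$ in the same way by Chen's identity. Terms with all $e_j\le1$ agree. In either expansion, the terms with $e_j\ge2$ for a given $j$ contribute at most $\frac12V_j^2L^{d-2}/(d-2)!$. Sum over $j$. ∎

Let $G(a,b)$ be either $1+h_{a,b}$ or $\exp(h_{a,b})$, and put
$$D(a,u,b)=G(a,u)G(u,b)-G(a,b).$$
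In both cases $D$ vanishes in degrees $0$ and $1$. Partition $[s,t]$ by a Poisson process of intensity $\lambda$. Let $F_\lambda(s,t)$ be the expected product of $G$ over the gaps, with $F_\lambda(s,s)=1$. If $h$ has finite length, Lemma 2.1 and bounded convergence give $F_\lambda(0,1)\to\mathrm S(h)$ in each degree as $\lambda\to\infty$.

**Lemma 2.2** *For $0\le\Lambda<\infty$,*
$$
F_\Lambda(s,t)=G(s,t)+\int_0^\Lambda\!\!\int_{s\le a<u<b\le t}\!\! e^{-\lambda(b-a)}F_\lambda(s,a)D(a,u,b)F_\lambda(b,t)\,(\delta_s+\lambda\,da)\,du\,(\delta_t+\lambda\,db)\,d\lambda. \tag{1}
$$

**Proof** Let $f(\Pi)$ be the product of $G$ along a finite set $\Pi\subset(s,t)$. It grows at most exponentially in $|\Pi|$. We may therefore differentiate the series
$$F_\lambda(s,t)=e^{-\lambda(t-s)}\sum_q\lambda^q\int_{s<p_1<\dots<p_q<t}f(p)\,dp$$
term by term. This gives $\partial_\lambda F_\lambda=\int_s^t\mathbb E[f(\Pi\cup\{u\})-f(\Pi)]\,du$.

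The neighbours $a<u<b$ of $u$ in $\Pi\cup\{s,t\}$ have law $e^{-\lambda(b-a)}(\delta_s+\lambda\,da)(\delta_t+\lambda\,db)$. Given these neighbours, the points in $(s,a)$ and in $(b,t)$ form independent Poisson processes. Inserting $u$ changes the factor $G(a,b)$ by $D(a,u,b)$. Integrate over $\lambda$. ∎

### 2.2. An explicit formula

We describe the terms of the formula by words in the letters $A,B,O$.

**Definition 2.3** *Let $\mathcal A_j=\{(AB)^{(j-1)/2}A\}$ for odd $j$, and $\mathcal A_j=\{(AB)^{j/2},(AB)^{j/2}O\}$ for even $j\ge0$. For $d\ge2$ let*
$$\mathcal W_d=\{vBBv':\ v\in\mathcal A_j,\ v'\in\mathcal A_{j'},\ j+j'=d-2\}.$$
*A word $\omega$ with $q+1$ letters labels the gaps of any $p\in\Delta_q$ from left to right. We write $q=q(\omega)$. Let $b_\omega(p)$ be the total duration of the gaps labelled $B$. Let $h_\omega(p)$ be the ordered tensor product of the increments over the gaps labelled $A$ or $B$.*

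A word in $\mathcal W_d$ has $d$ letters other than $O$. It contains at most two $O$'s if $d$ is even and at most one if $d$ is odd. Hence $1\le q(\omega)\le n_d$. The four terms in Section 1.1 correspond to $BB$, $BBO$, $OBB$ and $OBBO$.

**Theorem 1** *If $h$ has finite length $L$ and $d\ge2$, then*
$$
\mathrm S_d(h)=\sum_{\omega\in\mathcal W_d}\int_{\Delta_q}\frac{(q-1)!}{b_\omega(p)^{q}}\,h_\omega(p)\,dp,\qquad q=q(\omega). \tag{2}
$$
*With $\|h_\omega(p)\|$ in place of $h_\omega(p)$, the right side is at most $L^d/d!$.*

**Proof** Take $G(a,b)=1+h_{a,b}$, so that $D(a,u,b)=h_{a,u}\otimes h_{u,b}$. For $s<t$, degree $j$ of $F_\lambda(s,t)$ is the mean of
$$\sum_{i_1<\dots<i_j}\nabla_{i_1}h\otimes\dots\otimes\nabla_{i_j}h.$$
Fix $i_2,i_4,\dots$ and label those gaps $B$. The sums over $i_1,i_3,\dots$ telescope. They give the increments over the stretches before the first $B$, between consecutive $B$'s and, for odd $j$, after the last $B$. Label these stretches $A$. A term vanishes if one of them is empty. For even $j$, the last $B$ either ends at $t$ or is followed by an unused stretch $O$. For $j=0$ and $j=1$, the whole interval is labelled $O$ and $A$ respectively.

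The possible labellings are thus the nonempty words of $\mathcal A_j$. By the Mecke formula, the expected sum over labellings of a given type is an integral over the division points. It has a factor $\lambda$ for each interior division point. It also has the probability $e^{-\lambda b}$ that the $B$-gaps, of total duration $b$, contain no Poisson point.

Insert this into (1) with $[s,t]=[0,1]$, labelling $[a,u]$ and $[u,b]$ by $BB$. The atoms $a=0$ and $b=1$ supply the empty word in $\mathcal A_0$. Every interior point except $u$ carries a factor $\lambda$, so
$$
F_\Lambda(0,1)_d=\sum_{\omega\in\mathcal W_d}\int_{\Delta_q}\Big(\int_0^\Lambda\lambda^{q-1}e^{-\lambda b_\omega(p)}d\lambda\Big)h_\omega(p)\,dp .
$$
Apply this first to the scalar path $V(t)$ that gives the length of $h$ on $[0,t]$. All terms are nonnegative, so monotone convergence proves (2) for $V$, with value $L^d/d!$. Since $\|h_\omega\|\le V_\omega$, the bound for $h$ follows, and dominated convergence proves (2) for $h$. ∎

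## 3. Discretization without bias

### 3.1. Reweighted signatures

For a function $f$ on $\Delta_q$ and a partition $\pi$ of size at least $q$, let $\operatorname{av}_\pi f$ be the average of $f$ over all $q$-element sets of interior points. For a random partition,
$$
\mathbb E\operatorname{av}_\pi f=q!\int_{\Delta_q}f. \tag{3}
$$

To handle long sequences we group gaps. The *$q$-blocks* of a partition of size $n\geq q$ are consecutive groups of $q+1$ gaps, with any remainder added to the last group. Each block has at least $q$ interior points and at most $2q+1$ gaps. We rescale each block affinely to $[0,1]$. The order statistics have constant density, so given the block endpoints, the rescaled blocks of a random partition are independent random partitions.

**Definition 3.1** *If $d\le1$ or $n<n_d$, let $\hat{\mathrm S}_d=\mathrm S^+_d(h^\pi)$. Otherwise, on each rescaled $n_d$-block, with partition $\sigma$, form*
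$$
\Psi=1+h_{0,1}+\sum_{e=2}^d\sum_{\omega\in\mathcal W_e}\operatorname{av}_\sigma\frac{h_\omega}{q(\omega)\,b_\omega^{\,q(\omega)}} .
$$
*Let $\hat{\mathrm S}_d$ be degree $d$ of the product of these series. We call $\hat{\mathrm S}(\pi,h^\pi)=(\hat{\mathrm S}_d)_{d\ge0}$ the reweighted signature.*

Every term is a nonnegative multiple of a product of increments over non-overlapping, ordered intervals. Expanding these increments gives
$$
\hat{\mathrm S}_d=\sum_{i_1<\dots<i_d}W_{\boldsymbol i}(\pi)\,\nabla_{i_1}h\otimes\dots\otimes\nabla_{i_d}h, \tag{4}
$$
where the weights $W_{\boldsymbol i}(\pi)\ge0$ depend only on the time stamps. Replacing all weights by $1$ gives $\mathrm S^+$.

**Theorem 2** *Let $h$ have finite length $L$ and let $\pi$ be a random partition of size $n$. Then*

1. *$\mathbb E\,\hat{\mathrm S}_d=\mathrm S_d(h)$ whenever $n\ge2\lfloor d/2\rfloor+1$;*
2. *$\mathbb E\|\hat{\mathrm S}_d\|\le L^d/d!$ for every $d$;*
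3. *$\mathbb E\|\hat{\mathrm S}-\mathrm S(h)\|\le(2L+7)Le^L\,\mathbb E\,v(h,\pi)$, where $v(h,\pi)$ is the largest length of $h$ on a gap of $\pi$.*

**Proof** Degrees $0$ and $1$ are exact. Let $d\ge2$ and $n\ge n_d$, and condition on the block endpoints. By (3) and Theorem 1, each factor $\Psi$ is unbiased up to degree $d$ for the signature of its block. The factors also satisfy the hypotheses of Lemma 2.1. Independence and Chen's identity give Point 1.

A block has at most $2d+3$ gaps. So Lemma 2.1 gives Point 2, together with
$$\mathbb E\|\hat{\mathrm S}_d-\mathrm S_d\|\le(2d+3)\frac{L^{d-1}}{(d-2)!}\,\mathbb E\,v(h,\pi).$$
If $n<n_d$, the same two bounds follow from Lemma 2.1 with factors $1+\nabla_ih$. Summing over $d\geq2$ gives Point 3. ∎

Point 3 is the bound of Király and Oberhauser (2019, Corollary 4.3), in mean and up to the factor $2L+7$. Point 1 fails for $\mathrm S^+$ even on a straight line. For $h(t)=t$ and every partition of size $n$,
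$$\mathrm S_2-\mathrm S_2^+=\tfrac12\sum_i(t_{i+1}-t_i)^2\ge\frac1{2(n+1)}.$$

### 3.2. Reweighted signature kernels

**Definition 3.2** *For sequences $x^\pi,y^\rho$ in $\mathcal X$ with time stamps $\pi,\rho$, let*
$$\hat{\mathrm k}(x^\pi,y^\rho)=\langle\hat{\mathrm S}(\pi,\mathrm k_x^\pi),\hat{\mathrm S}(\rho,\mathrm k_y^\rho)\rangle .$$
*Let $\hat{\mathrm k}_m$ be its truncation at degree $m$.*

**Theorem 3** *For every positive definite $\mathrm k$, the kernels $\hat{\mathrm k}$ and $\hat{\mathrm k}_m$ are positive definite, and*
$$
\hat{\mathrm k}_m(x^\pi,y^\rho)=\sum_{d=0}^m\sum_{\substack{i_1<\dots<i_d\\ j_1<\dots<j_d}}W_{\boldsymbol i}(\pi)W_{\boldsymbol j}(\rho)\prod_{l=1}^d\nabla_{i_l,j_l}\mathrm k,
$$
*where $\nabla_{i,j}\mathrm k=\mathrm k(x_{i+1},y_{j+1})-\mathrm k(x_i,y_{j+1})-\mathrm k(x_{i+1},y_j)+\mathrm k(x_i,y_j)$.*

*Suppose that $\mathrm k_x,\mathrm k_y$ have finite lengths $L,L'$, and that $\pi,\rho$ are independent random partitions of sizes at least $n$. Then*

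1. *$\mathbb E\,\hat{\mathrm k}_m(x^\pi,y^\rho)=\mathrm k_m^\oplus(x,y)$ whenever $n\ge2\lfloor m/2\rfloor+1$;*
2. *$|\mathbb E\,\hat{\mathrm k}(x^\pi,y^\rho)-\mathrm k^\oplus(x,y)|\le2\sum_{d\ge n}(LL')^d/(d!)^2$;*
3. *$\mathbb E|\hat{\mathrm k}(x^\pi,y^\rho)-\mathrm k^\oplus(x,y)|\le C_{L,L'}\,\mathbb E[v(\mathrm k_x,\pi)+v(\mathrm k_y,\rho)]$.*

**Proof** Both kernels are inner products of features, and the formula follows from (4) and the reproducing property. By independence, the mean of the inner product is the inner product of the means. Theorem 2 then gives Point 1.

Degrees $d\le n-1$ satisfy $n_d\le n$, so they contribute no bias. In each remaining degree, both inner products have modulus at most $(LL')^d/(d!)^2$. This gives Point 2.

For Point 3, write the difference as $\langle\hat{\mathrm S}-\mathrm S,\hat{\mathrm S}'\rangle+\langle\mathrm S,\hat{\mathrm S}'-\mathrm S'\rangle$ and use independence and Theorem 2. ∎

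**Remark 3.3** Suppose that the size $n$ is itself random, with a known law of unbounded support, such as a Poisson law of any positive mean. In the manner of McLeish (2011) and Rhee and Glynn (2015), multiply each $\hat{\mathrm S}_d$ with $d\ge2$ by $1_{n\ge n_d}/\mathbb P(n\ge n_d)$. Every degree is then unbiased and has expected norm at most $L^d/d!$. The untruncated kernel therefore becomes unbiased as well.

**Remark 3.4** Sampling times with any known, continuous, strictly increasing distribution function reduce to uniform times by a time change. This affects neither signatures nor lengths.

### 3.3. Bounded variance

Theorem 2 controls first moments. To control second moments we use more points and a different feature map.

**Theorem 4** *Let $m\ge2$. There is a feature map $\tilde{\mathrm S}$ of degree at most $m$, which is a noncommutative polynomial in the increments with coefficients depending only on the time stamps, and has the following properties. For a random partition of size $n\ge3\lfloor m/2\rfloor$:*

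1. *$\mathbb E\,\tilde{\mathrm S}=\mathrm S_{\le m}(h)$ if $h$ has finite length, and also if $h$ is $\alpha$-Hölder for some $\alpha>1/2$;*
2. *$\mathbb E\|\tilde{\mathrm S}-\mathrm S_{\le m}(h)\|^2\le C_{m,R}\,n^{-3}$ if $h$ is $R$-Lipschitz.*

*The constant does not depend on $\mathcal H$.*

In the Hölder case the signature is defined by Young integration. The proof is in Appendix A.

**Corollary 3.5** *Let the lifted paths be $R$-Lipschitz, and let each be sampled on its own independent random partition of size $n\ge3\lfloor m/2\rfloor$. Then the positive definite kernel $\tilde{\mathrm k}_m=\langle\tilde{\mathrm S},\tilde{\mathrm S}'\rangle$ has mean $\mathrm k_m^\oplus$ and variance $O(n^{-3})$. For $N$ independent copies of a random such path $h$, independent of the partitions,*
$$
\mathbb E\Big\|\frac1N\sum_{i=1}^N\tilde{\mathrm S}^{(i)}-\mathbb E\,\mathrm S_{\le m}(h)\Big\|^2\le\frac{\mathbb E\|\mathrm S_{\le m}(h)-\mathbb E\,\mathrm S_{\le m}(h)\|^2+C_{m,R}\,n^{-3}}{N}.
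$$

**Proof** For the kernel, decompose the error as in Theorem 3 and use independence. The last bound is the law of total variance, conditioning on the path. ∎

## 4. The sample sizes are optimal

The lower bounds hold already for the linear kernel on $\mathbb R^2$. Let $\mathcal L$ be the set of $1$-Lipschitz paths in $\mathbb R^2$ that start and end at $0$.

**Theorem 5** *Let $m\ge2$ and $r=\lfloor m/2\rfloor$. There is $g\in\mathcal L$ such that the following hold for $\Theta(h)=\mathrm k_m^\oplus(h,g)$ and random partitions of size $n$.*

1. *If $n\le2r$, no Borel function $f$ with $\sup_{h\in\mathcal L}\mathbb E|f(\pi,h^\pi)|<\infty$ satisfies $\mathbb Ef(\pi,h^\pi)=\Theta(h)$ for all $h\in\mathcal L$.*
2. *If $n<3r$ and $\gamma>r/(5r-n)$, there is $c>0$ with the following property. Every estimator $T$ based on $N$ independent copies of $(\pi,h^\pi)$, with $h\sim\mu$ independent of $\pi$, satisfies*
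$$\sup_\mu\mathbb E\Big|T-\int\Theta\,d\mu\Big|\ge cN^{-\gamma},$$
*where $\mu$ ranges over the laws on $\mathcal L$. In particular, no unbiased $f$ has bounded second moment on $\mathcal L$.*

The last assertion follows because $r/(5r-n)<1/2$, whereas averaging such an $f$ would give the rate $N^{-1/2}$. The theorem applies to feature maps by pairing them with $\mathrm S_{\le m}(g)$. It applies to kernels by fixing the second path to be $g$ and averaging over its partition. The proof is in Appendix B. We do not claim that the exponent $r/(5r-n)$ is attained.

**Remark 4.1 (Randomness and time stamps are needed)** On a fixed partition, a loop inside one gap changes $\mathrm S_2$ without changing the data.

Now take a random partition of any size $n$ and discard its time stamps. Choose a polynomial $P$ with $|P|\le1$ on $[1/2,1]$ that is orthogonal there to $\tau,\dots,\tau^n$ but not to $1$. Draw $(\sigma,\tau)\in\{\pm1\}\times[1/2,1]$ from one of the two densities $1\pm\sigma P(\tau)$. Let the path traverse a fixed small circle at constant speed during $[0,\tau]$, with orientation $\sigma$, and then rest.

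Given $\sigma$ and the number $i$ of interior samples before $\tau$, the law of the observed values does not depend on $\tau$. For $i\ge1$, the probability of $i$ is a polynomial in $\tau$ of degree at most $n$ without constant term. For $i=0$, the values do not depend on $\sigma$. Both densities therefore produce the same law of data, although their mean signed areas differ.

## 5. Computing the kernels

The dynamic programme below is an instance of the composition of weighted automata (Cortes et al., 2004).

**Proposition 5.1** *For fixed $m$, the kernels $\hat{\mathrm k}_m$ and $\tilde{\mathrm k}_m$ can be evaluated on sequences of sizes $n,n'\geq1$ with $O(nn')$ arithmetic operations and evaluations of $\mathrm k$.*

**Proof** Each degree of either feature is a component of a product $\Psi^1\cdots\Psi^M$ with $M\le n+1$. Each factor has the form $\Psi^j=\sum_wc_{j,w}w$, a sum of $O_m(1)$ tensor monomials of degree at most $m$ in the increments. Its coefficients are rational functions of $O_m(1)$ time stamps.

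For each suffix $w$ of such a monomial put $T_{j,w}=w\Psi^{j+1}\cdots\Psi^M$, and let $T_{0,\emptyset}$ be the full product. Define $T'$ likewise for the second sequence. Write $\langle\cdot,\cdot\rangle_e$ for the inner product in degree $e$. For increments $z,z'$,
$$
T_{M,\emptyset}=1,\qquad T_{j,\emptyset}=\sum_wc_{j+1,w}T_{j+1,w},\qquad\langle T_{j,zw},T'_{j',z'w'}\rangle_e=\langle z,z'\rangle\langle T_{j,w},T'_{j',w'}\rangle_{e-1}.
$$
Each $\langle z,z'\rangle$ is one of the numbers $\nabla_{i,i'}\mathrm k$. Working from right to left, these rules give each of the $O_m(nn')$ inner products in $O_m(1)$ operations. ∎

As described, the averages over subsets make the constant at least exponential in $m$, whereas the cost of $\mathrm k_m^+$ is linear in $m$. We have not optimized this dependence.

## Appendix A. Proof of Theorem 4

### A.1. An expansion in disjoint triples

A *pattern with $j\ge1$ triples* is a word $g_0BBg_1\cdots BBg_j$ in which each $g_i$ is empty or equal to $A$. The only pattern with $j=0$ is $A$. A pattern $\omega$ has $q+1$ letters with $q\le3j$, and labels the gaps of $p\in\Delta_q$. Its $i$-th pair $BB$ occupies a triple $a_i<u_i<b_i$ of duration $l_i=b_i-a_i$.

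Let $X_\omega(p)$ be the ordered product of $G$ over the $A$-gaps and $D$ over the triples. Let $Z$ be the set of those $a_i,b_i$ that lie in $(0,1)$. Each $z\in Z$ belongs to one or two triples. Define
$$
w^\Lambda_\omega(p)=\int_{(0,\Lambda)^j}\prod_{i=1}^je^{-\lambda_il_i}\prod_{z\in Z}\max\{\lambda_i:z\in\{a_i,b_i\}\}\,d\lambda_1\cdots d\lambda_j,
$$
and put $w_\omega=w_\omega^\infty$. For $j=0$ the weight is $1$ and there is nothing to integrate. Splitting the integral according to the order of the $\lambda_i$ shows that $w_\omega$ is a rational function of $l_1,\dots,l_j$.

**Lemma A.1** *For either choice of $G$ and finite $\Lambda$,*
$$F_\Lambda(0,1)=\sum_\omega\int_{\Delta_q}w_\omega^\Lambda X_\omega\,dp .$$
*Only patterns with at most $\lfloor d/2\rfloor$ triples contribute to degree $d$.*

**Proof** The second statement holds because $D$ starts in degree two. Define the right side on any interval $[s,t]$ in the same way, with $Z\subset(s,t)$. Call it $\tilde F_\Lambda(s,t)$, and set $\tilde F_\Lambda(s,s)=1$.

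For $j\ge1$, split the integral according to which $\lambda_i$ is largest. Call this value $\lambda$ and its triple $(a,u,b)$. The triple contributes $e^{-\lambda(b-a)}D(a,u,b)$, with a factor $\lambda$ for each of $a,b$ that is interior. To its left stands an arbitrary term of $\tilde F_\lambda(s,a)$, and to its right an arbitrary term of $\tilde F_\lambda(b,t)$. Thus $\tilde F$ satisfies (1). That recursion determines degree $d$ from the degrees up to $d-2$, so $\tilde F=F$. ∎

### A.2. Integrability

Take $G=\exp$, write $[v,v']=v\otimes v'-v'\otimes v$, and put $\kappa(a,u,b)=\|[h_{a,u},h_{u,b}]\|$. We use the standard bound
$$
\|e^ve^{v'}-e^{v+v'}\|_\Sigma\le\tfrac12\|[v,v']\|\,e^{\|v\|+\|v'\|}. \tag{5}
$$
To check it, note that $Y(\theta)=e^{\theta v}e^{\theta v'}$ solves $Y'=(v+v')Y+[e^{\theta v},v']e^{\theta v'}$. Also $\|[e^{\theta v},v']\|_\Sigma\le\theta\|[v,v']\|e^{\theta\|v\|}$. Variation of constants gives (5).

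**Lemma A.2** *If $h$ is $R$-Lipschitz, then*
$$\iiint_{a<u<b}\frac{\kappa(a,u,b)^2}{(b-a)^6}\,da\,du\,db\le8R^4.$$

**Proof** Extend $h$ by constants to $\mathbb R$. Write $b=a+l$ and $u=a+\theta l$, and put $y_{\theta,l}(a)=h_{a,u}-\theta h_{a,b}$. Since $[h_{a,u},h_{u,b}]=[y_{\theta,l}(a),h_{a,b}]$, the integral is at most
$$4R^2\int_0^1\int_0^\infty l^{-3}\|y_{\theta,l}\|^2_{L^2(\mathbb R)}\,dl\,d\theta .$$
The function $y_{\theta,l}$ is obtained from $h'$ by the Fourier multiplier $(e^{\mathrm i\theta l\xi}-1+\theta-\theta e^{\mathrm il\xi})/(\mathrm i\xi)$. Its modulus is at most $\min(2,l^2\xi^2)/|\xi|$, and
$$\int_0^\infty l^{-3}\xi^{-2}\min(4,l^4\xi^4)\,dl=2.$$
Plancherel's theorem and $\|h'\|_{L^2}\le R$ give the claim. ∎

**Lemma A.3** *Let $\omega$ have $j\ge1$ triples. If $h$ has finite length, or is $\alpha$-Hölder with $\alpha>1/2$, then $\int w_\omega\|X_\omega\|_\Sigma\,dp$ is finite. It is bounded in terms of $j$ and the length, or of $j$, $\alpha$ and the Hölder constant. If $h$ is $R$-Lipschitz, then*
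$$\int w_\omega^2\|X_\omega\|_\Sigma^2\,dp\le C_je^{2R}R^{4j}.$$

**Proof** Suppose first that $h$ has length $L$ and length function $V$. By (5),
$$\|X_\omega\|_\Sigma\le e^L\prod_iV_{a_i,u_i}V_{u_i,b_i}.$$
Apply Lemma A.1 to $V$ with $G(a,b)=1+V_{a,b}$. All terms are nonnegative, and degree $2j$ gives
$$\int w_\omega\prod_iV_{a_i,u_i}V_{u_i,b_i}\,dp\le L^{2j}/(2j)!.$$

For the other cases, bound each maximum in $w_\omega$ by a sum and expand. Each resulting term assigns every $z\in Z$ to one triple containing it, which we call its *owner*. Let triple $i$ own $e_i\in\{0,1,2\}$ points. Integration over $\lambda_i$ gives $e_i!/l_i^{1+e_i}$. By (5), $w_\omega\|X_\omega\|_\Sigma$ is therefore bounded by a sum of at most $2^j$ terms of the form
$$
K\prod_{i=1}^j\frac{\kappa(a_i,u_i,b_i)}{l_i^{1+e_i}} . \tag{6}
$$
Here $K=e^R$ in the Lipschitz case, and $K=e^{(3j+1)R}$ for Hölder constant $R$.

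The *variables* of a triple are its middle point and the endpoints it owns. Integrate one factor of (6) over its own variables, holding any other endpoints fixed.

- In the Hölder case, $\kappa\le2R^2l^{2\alpha}$. Integration over $u$ leaves at most $2R^2l^{2\alpha-e}$. This is bounded for $e\le1$, and it is integrable over $(a,b)$ for $e=2$.
- In the Lipschitz case, the square of the factor has integral at most $8R^4$. This follows from $\kappa\le2R^2l^2$ for $e\le1$, and from Lemma A.2 for $e=2$.

These bounds are uniform in the fixed endpoints.

Whenever two triples share an endpoint, draw an arrow from its owner to the other triple. Only consecutive triples share endpoints, so there is no cycle. Hence some triple has no outgoing arrow, and its variables occur in no other factor. Drop the order constraints between different triples and integrate this triple out. Repeat with the remaining triples. The integral of (6), or of its square, is thus bounded by $K$, or $K^2$, times the product of the single-triple bounds. ∎

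### A.3. The feature map

For finite length we already know that $F_\Lambda(0,1)\to\mathrm S(h)$ in each degree. The same holds for $\alpha$-Hölder $h$. Indeed, $F_\Lambda$ is the mean signature of the linear interpolant along a Poisson partition. Linear interpolants are bounded in $\alpha$-Hölder norm, and they converge to $h$ in $\alpha'$-Hölder norm for $\alpha'<\alpha$ as the mesh vanishes. For $\alpha'>1/2$, each $\mathrm S_d$ is continuous in that norm and bounded on bounded sets (Lyons et al., 2007).

Let $r=\lfloor m/2\rfloor$ and work modulo degrees above $m$. Lemmas A.1 and A.3 and dominated convergence give
$$\mathrm S_{\le m}(h)=\sum_{\omega:\ j\le r}\int_{\Delta_q}w_\omega X_\omega\,dp,\qquad q\le3r.$$
On each rescaled $3r$-block, with partition $\sigma$, put
$$\Psi=\exp(h_{0,1})+\sum_{\omega:\ 1\le j\le r}\frac1{q!}\operatorname{av}_\sigma(w_\omega X_\omega).$$
Let $\tilde{\mathrm S}$ be the truncated product of these factors. For $n<3r$, set $\tilde{\mathrm S}=\mathrm S^+_{\le m}$.

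Condition on the block endpoints. By (3), the factors are independent and have the block signatures as their means. Chen's identity gives Point 1.

For Point 2, let block $i$ have duration $\ell_i$ and truncated signature $s^i$, and write its factor as $s^i+\zeta^i$. The rescaled path is $R\ell_i$-Lipschitz, so $\|s^i\|_\Sigma\le e^{R\ell_i}$. Lemma A.3 and Jensen's inequality give $\mathbb E\|\zeta^i\|_\Sigma^2\le C\ell_i^4$.

Expand $\prod_i(s^i+\zeta^i)$. Distinct terms are orthogonal in $L^2$, since their inner product is linear in some centred $\zeta^i$ that is independent of the other factors. The conditional mean squared error is therefore at most
$$e^{2R}\Big(\prod_i(1+C\ell_i^4)-1\Big)\le C'\sum_i\ell_i^4 .$$
Each block has at most $6r+1$ gaps. Each of the $n+1$ gaps has a $\mathrm{Beta}(1,n)$ duration, with fourth moment at most $24(n+1)^{-4}$. Hence $\mathbb E\sum_i\ell_i^4\le C_mn^{-3}$. ∎

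## Appendix B. Proof of Theorem 5

We place small loops in $r$ disjoint time intervals. The signature detects the product of their orientations, while a few samples reveal little about it.

### B.1. Hidden loops

Identify $\mathbb R^2$ with $\mathbb C$, with real basis $e_1,e_2$. A closed path of signed area $\mathfrak a$ has $\mathrm S_1=0$ and $\mathrm S_2=\mathfrak a[e_1,e_2]$. Fix a $1$-Lipschitz function $\varphi_+:\mathbb R\to\mathbb C$ that vanishes outside $[0,1]$ and has signed area $\mathfrak a_0>0$. Let $\varphi_-$ be its complex conjugate.

Divide $[0,1]$ into equal intervals $I_1,\dots,I_r$, and let $K_j$ be the middle third of $I_j$. For $\delta\le1/(12r)$, the *cells* of $I_j$ are the intervals $[i\delta,(i+1)\delta]\subset K_j$ with $i$ an integer. Their number $M_j$ is at least $1/(6r\delta)$. For $\sigma\in\{\pm1\}^r$, define on $I_j$
$$
h^\sigma(t)=c\delta\sum_{\text{cells }i\text{ of }I_j}z_i\,\varphi_{\sigma_j}(t/\delta-i)+\xi_j(t).
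$$
The $z_i$ are uniform on the unit circle. The *masks* $\xi_j$, specified below, are random Lipschitz paths that vanish outside $I_j$. Their laws are invariant under $\xi_j\mapsto-\xi_j$ and do not depend on $\sigma$. All the $z_i$ and $\xi_j$ are independent. We take $c>0$ small enough, independently of $\delta$, that all paths below lie in $\mathcal L$.

Compare the mean signatures on $I_j$ for the two values of $\sigma_j$. Odd degrees vanish by symmetry. In degree two, the cross terms have mean zero, so the difference is $2\mathfrak a_0c^2\delta^2M_j[e_1,e_2]$. Independence and Chen's identity give
$$
\sum_\sigma\sigma_1\cdots\sigma_r\,\mathbb E\,\mathrm S_{\le m}(h^\sigma)=\prod_j(2\mathfrak a_0c^2\delta^2M_j)\,[e_1,e_2]^{\otimes r}.
$$
With zero masks, this shows that some $g\in\mathcal L$ has $\langle\mathrm S_{2r}(g),[e_1,e_2]^{\otimes r}\rangle\ne0$. Fix such a $g$. Then
$$
\Big|\sum_\sigma\sigma_1\cdots\sigma_r\,\mathbb E\,\Theta(h^\sigma)\Big|\ge c'\delta^r. \tag{7}
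$$

Given $\pi$, let $P_j^\pm$ be the law of the values observed in $I_j$ when $\sigma_j=\pm1$. Call a cell *double* if it contains exactly two sampling times.

**Lemma B.1** *Fix $\pi$ such that no cell of $I_j$ contains more than two sampling times. The loop parts for the two signs can be coupled, independently of the mask, with the following properties. They agree at all sampling times outside double cells. In each double cell, they differ by the same vector at both times, and this vector has norm at most $c\delta$.*

**Proof** For the negative sign, replace $z_i$ by $\eta_iz_i$, where $|\eta_i|=1$ and $\eta_i$ depends only on $\pi$. This preserves the law. If the cell has one sampling time, at which $\varphi_+$ takes the value $y$, choose $\eta_i\bar y=y$. If it has two, with values $y,y'$, choose $\eta_i\overline{(y'-y)}=y'-y$. The bound follows from $|\varphi_\pm|\le1/2$. ∎

### B.2. Proof of Point 1

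Let $\chi_j$ be a Lipschitz function that equals $1$ on $K_j$ and vanishes outside $I_j$. Take $\xi_j(t)=c(w_j+w_j't)\chi_j(t)$, where $(w_j,w_j')$ has a fixed smooth, even density supported in the unit ball of $\mathbb C^2$.

Suppose that $f$ exists. Then the sum in (7) equals
$$\mathbb E_\pi\int f(\pi,\cdot)\,d\bigotimes_j(P_j^+-P_j^-).$$
By Lemma B.1, factor $j$ vanishes unless some cell of $I_j$ contains at least two sampling times. As $n\le2r$, the product vanishes outside the event $E_\delta$ that every $I_j$ contains exactly two times, both in one cell.

On $E_\delta$, describe the two values in $I_j$ by the affine function $c(v_j+v_j't)$ through them. Then $(v_j,v'_j)$ equals $(w_j,w_j')$ plus an independent shift of norm at most $3$, which comes from the loop. Under the coupling of Lemma B.1, the shifts for the two signs differ by at most $\delta$. In these coordinates, $P_j^+-P_j^-$ therefore has a density bounded by $C\delta$ and supported in the ball $\mathbb B$ of radius $4$.

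Put $\xi_v=\sum_jc(v_j+v_j't)\chi_j$. For small $c$, this path lies in $\mathcal L$ for all $v\in\mathbb B^r$. We obtain
$$
c'\delta^r\le C\delta^r\int_{\mathbb B^r}\mathbb E\big[|f(\pi,\xi_v^\pi)|\,1_{E_\delta}\big]\,dv .
$$
The function $|f(\pi,\xi_v^\pi)|$ is integrable in $(\pi,v)$ and does not depend on $\delta$. On $E_\delta$ some gap has duration at most $\delta$, so $1_{E_\delta}\to0$ almost surely as $\delta\to0$. Dominated convergence gives a contradiction. ∎

### B.3. Proof of Point 2

Fix $\beta\in(1/2,1)$, and let $J$ be the largest integer with $2^J\delta\le1/(6r)$. Let $\psi$ be the trapezoid that equals $1$ on $[0,1]$ and vanishes outside $[-1,2]$. Take
$$
\xi_j(t)=c\delta\sum_{l=0}^J2^{\beta l}\sum_iw_{j,l,i}\,\psi\Big(\frac{t}{2^l\delta}-i\Big).
$$
The inner sum runs over those $i$ for which the plateau $[i2^l\delta,(i+1)2^l\delta]$ meets $K_j$. The coefficients are independent with density $\phi^2$, where $\phi\ge0$ is smooth, even and supported in the unit disc. The mask vanishes outside $I_j$. Its Lipschitz constant is at most $Cc\sum_l2^{(\beta-1)l}$, uniformly in $\delta$.

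Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that $H^2$ is jointly convex, is subadditive over products, and does not increase under measurable maps. Also, $H$ bounds total variation distance (see Tsybakov, 2009, Section 2.4).

**Lemma B.2** *Let $\nu_j$ be the number of interior sampling times in $I_j$, and let $H_j=H(P_j^+,P_j^-)$. With $C$ independent of $\delta$,*
$$
\mathbb E[H_j^2\mid\nu_j]\le\begin{cases}0,&\nu_j\le1,\\ C\delta^{1+2\beta},&\nu_j=2,\\ C\delta^2,&3\le\nu_j\le n.\end{cases}
$$

**Proof** The first case follows from Lemma B.1. Each cell lies under the plateau of exactly one trapezoid at each level. Discard the event that three times lie in the support of the level-zero trapezoid of some cell. This event has probability $O(\delta^2)$, and it is empty if $\nu_j=2$.

For each double cell $i$, let $l(i)\le J$ be the largest level at which the support of its trapezoid contains no further interior sampling time. The trapezoids chosen in this way are distinct. Changing the coefficient of one of them shifts its two observations equally and affects no others.

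Condition on the loop parts in the coupling of Lemma B.1. The discrepancy in cell $i$ is then absorbed by shifting one coefficient by at most $2^{-\beta l(i)}$. Since $\|\phi-\phi(\cdot-y)\|_{L^2}^2\le C|y|^2$, we get
$$H_j^2\le C\sum_{i\text{ double}}2^{-2\beta l(i)}.$$

If $l(i)=l<J$, a third time lies in the support at level $l+1$. For a given cell, the probability that it is double with $l(i)=l<J$ is thus $O(2^l\delta^3)$, and it is zero if $\nu_j=2$. The probability that it is double with $l(i)=J$ is $O(\delta^2)$. There are at most $1/\delta$ cells, so these two cases contribute
$$
C\delta^2\sum_l2^{(1-2\beta)l}=O(\delta^2)\qquad\text{and}\qquad C\delta\,2^{-2\beta J}=O(\delta^{1+2\beta}).
$$
∎

Let $\mu_\pm$ be the law of $h^\sigma$ when $\sigma$ is uniform subject to $\sigma_1\cdots\sigma_r=\pm1$. Let $Q_\pm$ be the resulting laws of $(\pi,h^\pi)$. Given $\pi$, write $dP_j^\pm=(1\pm u_j)\,d\bar P_j$, where $\bar P_j=(P_j^++P_j^-)/2$. The conditional density of $Q_\pm$ with respect to $\bigotimes_j\bar P_j$ is then $1\pm\prod_ju_j$. For $|u|\le1$ we have
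$$u^2\le(\sqrt{1+u}-\sqrt{1-u})^2\le2u^2.$$
Consequently $H^2(Q_+,Q_-)\le2\,\mathbb E\prod_jH_j^2$.

Given the counts $\nu_j$, the $H_j$ are independent. Their product vanishes unless every $\nu_j\ge2$. In that case at least $3r-n$ of the counts equal $2$, because they sum to $n$. Lemma B.2 gives
$$
H^2(Q_+,Q_-)\le C\delta^{s},\qquad s=2r+(3r-n)(2\beta-1).
$$

Choose $\delta=c''N^{-1/s}$ with $c''$ small. Then $Q_+^{\otimes N}$ and $Q_-^{\otimes N}$ are within total variation distance $1/2$. By (7), the means of $\Theta$ under $\mu_+$ and $\mu_-$ differ by at least $2^{1-r}c'\delta^r$. The two expected errors of any estimator therefore sum to at least $2^{-r}c'\delta^r$, which is a constant multiple of $N^{-r/s}$. Finally, $s\to5r-n$ as $\beta\to1$, so we may choose $\beta$ with $r/s\le\gamma$. ∎
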